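# Exact anti-concentration at high quantiles and the coverage of confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-concentration inequality of Chernozhukov, Chetverikov and Kato [*Ann. Statist.* **42** (2014) 1787–1818] controls the density of the supremum of a unit-variance Gaussian process through the expected supremum. We replace the expected supremum by an entropy radius $b_X(\cdot)$, which can be smaller by an arbitrarily large factor, and show that this radius is the exact constant at high quantiles. For every covariance, the largest hazard rate that the supremum can have at its $(1-\alpha)$-quantile, over all means, equals $b_X(\log(1/\alpha))$ up to a relative error of $3/\sqrt{\log(1/\alpha)}$. The error does not depend on the covariance or on the index set. When the variances equal one, the same constant is reached by centered subprocesses, at or below that quantile. We use the result to find the exact worst-case effect of an approximation error on the noncoverage probability of a confidence band. We also compute the constant for unions of low-rank processes and for sparse scan statistics.

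## 1. Introduction

Let $X=(X_t)_{t\in T}$ be a centered separable Gaussian process with unit variances and bounded paths. Put $Z=\sup_{t\in T}X_t$ and $a(X)=\mathrm E[Z]$. A uniform confidence band is typically calibrated at the $(1-\alpha)$-quantile $c(\alpha)$ of such a supremum. Bias, Gaussian approximation and variance estimation each move the effective critical value by a small amount, and one has to know how much probability moves with it. Theorem 2.1 of Chernozhukov, Chetverikov and Kato [7] gives the bound

$$
p_\varepsilon(X):=\sup_{x\in\mathbb R}\mathrm P(|Z-x|\le\varepsilon)\le 4\varepsilon\,(a(X)+1).\tag{1.1}
$$

This inequality made it possible to justify confidence bands without an extreme value limit theorem.

Two questions remain. First, the right side of (1.1) does not decrease with $\alpha$, although a coverage error has to be judged against $\alpha$. The relative error is governed by the hazard rate of $Z$ near $c(\alpha)$. Second, the coefficient $a(X)$ has the right order for independent coordinates, but it may be far too large for other covariances.

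The purpose of this paper is to determine the worst-case hazard rate for each covariance, including its leading constant. For a finitely supported probability measure $\pi$ on $T$, let

$$
L_{\beta,\pi}=\sum_t\pi_t\,e^{\beta X_t-\beta^2/2}.
$$

Let $b_X(K)$ be the supremum of the $\beta$ for which some $\pi$ satisfies $\mathrm E[L_{\beta,\pi}\log L_{\beta,\pi}]\le K$. We prove that, with $\ell=\log(1/\alpha)\ge1$, the hazard rate of $Z$ up to $c(\alpha)$ is at most

$$
(1+3\ell^{-1/2})\,b_X(\ell).\tag{1.2}
$$

We also prove that every process $X$ has a subprocess whose hazard rate in the corresponding range is at least $(1-C\ell^{-1/2})\,b_X(\ell)$, where $C$ is an absolute constant. Thus (1.2) is asymptotically exact for each covariance separately. The upper bound holds for arbitrary means and variances, and it remains exact in that generality when the worst case is taken over means.

The proof of the upper bound has two ingredients. We first lower the means so as to maximize a ratio of the density to a power of the tail probability. By log-concavity, this converts a large hazard rate at one point into exponential decay on a whole half-line. We then tilt the Gaussian measure by an exponential of the supremum. A convex order inequality shows that the entropy of this tilt dominates the entropy of $L_{\beta,\pi}$, where $\pi$ is the tilted law of the maximizer. The lower bounds run in the opposite direction, building random means or random subsets from $\pi$.

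### 1.1. Related references

Inequality (1.1) rests on finite-dimensional results of [8]. Versions for noncentered processes in terms of an expected supremum are given in [9, Lemma 1] and [6, Lemma C.10]. The sharpest bound of this type that we know is due to Chernozhukov and Koike [10, Theorem 1]: for finitely many coordinates with unit variances and arbitrary means, the density of the maximum is at most $\mathrm E[(\max_tX_t)_+]$. The same paper refines the bound for curved convex sets by retaining a curvature term.

For centered unit-variance vectors, the representation of the density in [8] bounds the hazard rate at $x$ by the normal hazard rate $\phi(x)/\bar\Phi(x)$. Cattaneo, Masini and Underwood [5] extend this to a class of copulas. Unequal variances are treated in [11, 24]. Bounds through the variance of the supremum are proposed in [14]; see [24] for their limitations. In geometric terms, the density is a Gaussian surface area. Ball [3] and Nazarov [22] showed that its maximal order over convex subsets of $\mathbb R^k$ is $k^{1/4}$. To our knowledge, none of these works identifies the exact constant for a given general covariance.

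Several ideas below come from elsewhere. Mixture likelihood ratios such as $L_{\beta,\pi}$ are the standard tool for lower bounds in signal detection [19]; see [1] for recent work on the geometry of that problem. Random polytopes were used to produce large surface area by Nazarov [22], and the Gumbel perturbation that we employ is the one behind the logit model [21]. The proof of Lemma A.2 uses the positivity of the trace of a product of two Hessians, as does Hu's correlation inequality [17]. The lemma is a relative of Hargé's convex order theorem [16] and of the reverse logarithmic Sobolev inequalities of [13].

### 1.2. Organization of the paper

Section 2 states the anti-concentration inequality and its converses. Section 3 applies them to confidence bands, and Section 4 evaluates the constant in examples. All proofs are in the Appendix.

### 1.3. Notation

We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function. The letter $C$ denotes an absolute constant that may change from line to line. Given $\alpha\in(0,1]$, we always put $\ell=\log(1/\alpha)$. For $S\subset T$, $X_S$ denotes the restriction of $X$ to $S$. The vector of ones is $\mathbf 1$. For a probability measure $\mu$ on $\mathbb R^n$, $\mathrm{KL}(\mu)$ is its Kullback–Leibler divergence from the standard Gaussian measure.

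## 2. Anti-concentration at high quantiles

Let $Y=(Y_t)_{t\in T}$ be a separable Gaussian process with an arbitrary mean. Put $X_t=Y_t-\mathrm E[Y_t]$ and assume that $\sigma_t^2=\mathrm E[X_t^2]>0$ for all $t$. Write

$$
\bar F(x)=\mathrm P\Big(\sup_{t\in T}Y_t>x\Big).
$$

**Definition 2.1** (Relative concentration). For $\alpha\in(0,1)$, let $h_\alpha(Y)$ be the smallest $h\in[0,\infty]$ such that

$$
\bar F(x-\varepsilon)\le e^{h\varepsilon}\max\{\bar F(x),\alpha\}\qquad\text{for all }x\in\mathbb R,\ \varepsilon>0.\tag{2.1}
$$

Define $h_\alpha(|Y|)$ in the same way from $\sup_t|Y_t|$.

Thus $h_\alpha(Y)$ is the Lipschitz constant of $\log\max\{\bar F,\alpha\}$. If the supremum has a density $f$, it is the essential supremum of the hazard rate $f/\bar F$ to the left of the $(1-\alpha)$-quantile.

**Definition 2.2** (Entropy radius). For $\beta\ge0$ and a finitely supported probability measure $\pi$ on $T$, let

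$$
L_{\beta,\pi}=\sum_t\pi_t\exp(\beta X_t-\beta^2\sigma_t^2/2),\qquad D(\beta,\pi)=\mathrm E[L_{\beta,\pi}\log L_{\beta,\pi}].
$$

For $K>0$, the entropy radius of $X$ is

$$
b_X(K)=\sup\{\beta\ge0: D(\beta,\pi)\le K\text{ for some }\pi\}.
$$

The radius depends only on the covariance. It is nondecreasing in $K$ and in the index set, and $b_X(K)/\sqrt K$ is nonincreasing (Lemma A.1). For finite $T$, minimizing $D(\beta,\pi)$ over $\pi$ is a convex problem.

We assume throughout that $b_X$ is finite. This holds in the setting of (1.1), where Proposition 4.1 gives

$$
b_X(K)\le a(X)+\sqrt{2K}.\tag{2.2}
$$

Our first main result is the following inequality.

**Theorem 2.1** (Anti-concentration in terms of the entropy radius). *Let $\alpha\in(0,1]$ and $y\ge2$. Then $\bar F$ is Lipschitz continuous, and $f=-\bar F'$ satisfies*

$$
f(x)\le\Big(1+\frac2y\Big)\,b_X(\ell+y)\,\max\{\bar F(x),\alpha\}\qquad\text{for almost every }x.\tag{2.3}
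$$

*In particular, if $\alpha<1$, then $h_\alpha(Y)\le(1+2/y)\,b_X(\ell+y)$.*

**Corollary 2.1.** *The same conclusions hold for $\sup_t|Y_t|$ with $b_X(\ell+y+\log2)$ in place of $b_X(\ell+y)$.*

The second main result shows that the bound is nearly attained for every covariance.

**Theorem 2.2** (Sharpness for every covariance). *Let $\alpha\in(0,1)$.*

*(i) Let $4<y<\ell$ and $0<\lambda<(1-4/y)\,b_X(\ell-y)$. There are a finite set $S\subset T$ and real numbers $m_t$ such that $Z=\max_{t\in S}(X_t+m_t)$ satisfies*

$$
\mathrm P(Z>0)>\alpha,\qquad x\mapsto e^{\lambda x}\,\mathrm P(Z>x)\ \text{ is nonincreasing on }[0,\infty).\tag{2.4}
$$

*(ii) If $\sigma_t=1$ for all $t$, then*

$$
\sup_{S\subset T\text{ finite}}h_\alpha(X_S)\ge(1-C\ell^{-1/2})\,b_X(\ell).
$$

*The same inequality holds for $h_\alpha(|X_S|)$.*

In part (i), the hazard rate is at least $\lambda$ at the $(1-\alpha)$-quantile itself and everywhere to its right. Part (ii) involves only centered unit-variance processes, as in (1.1).

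Let $H_\alpha(X)$ be the supremum of $h_\alpha((X_t+m_t)_{t\in S})$ over all finite $S\subset T$ and all real $m_t$. The two theorems together determine this quantity.

**Corollary 2.2** (The exact constant). *For every covariance and every $\alpha\le1/e$,*

$$
\left|\frac{H_\alpha(X)}{b_X(\log(1/\alpha))}-1\right|\le\frac3{\sqrt{\log(1/\alpha)}}.
$$

*For unit variances, the same holds for $\sup_Sh_\alpha(X_S)$ and for $\sup_Sh_\alpha(|X_S|)$, with $C$ in place of $3$.*

**Comment 2.1** (Comparison with earlier bounds). Taking $\alpha=1$ in (2.3) gives, in the setting of (1.1),

$$
p_\varepsilon(X)\le2\varepsilon\inf_{y\ge2}\,(1+2/y)\,b_X(y).
$$

By (2.2) with $y=8$, this is at most $2.5\,\varepsilon(a(X)+4)$. It is therefore smaller than (1.1) once $a(X)>4$, and Section 4 shows that the gain can be unbounded.

At high quantiles, Theorem 2.2(ii) permits a general comparison. Consider any upper bound for $h_\alpha$ that holds for all centered unit-variance processes and does not increase when indices are removed. The bound $\phi(c(\alpha))/\bar\Phi(c(\alpha))$ from [8] is an example. Every such bound is at least $(1-C\ell^{-1/2})\,b_X(\ell)$, for every process $X$.

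**Comment 2.2** (Scope). Sharpness refers to the worst mean or the worst subset for the given covariance. The full centered process may have a smaller hazard rate. The constant becomes exact as $\alpha\to0$, and we do not claim the best constant in the middle of the distribution. There the bound of [10] can be numerically better than (2.3). Finally, $b_X$ is infinite if $\inf_t\sigma_t=0$, so our results do not replace those of [24] for centered vectors with degenerating variances.

## 3. Coverage of confidence bands

Let $T$ be countable, and regard $X$ as the Gaussian approximation to an estimation error. A *band* is a family of endpoints $\underline c_t\in[-\infty,\infty)$ and $\overline c_t\in(-\infty,\infty]$. This includes one-sided bands and bands of variable width. Its largest violation is

$$
Z_B=\sup_{t\in T}\max\{X_t-\overline c_t,\ \underline c_t-X_t\}.
$$

Let $W$ be the corresponding violation for the actual estimator, so that the true noncoverage probability is $\mathrm P(W>0)$. We use a coupling condition of the same kind as Condition H1 in [7].

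**Condition A** (Calibration and approximation). We have $\mathrm P(Z_B>0)=\alpha\in(0,1)$ and, on a suitable probability space, $\mathrm P(|W-Z_B|>\varepsilon)\le\delta$.

**Theorem 3.1** (Worst-case noncoverage).

*(i) Let $y\ge2$ and $\Lambda=(1+2/y)\,b_X(\ell+y+\log2)$. Under Condition A,*

$$
\alpha(1-\Lambda\varepsilon)-\delta\le\mathrm P(W>0)\le\alpha e^{\Lambda\varepsilon}+\delta.
$$

*(ii) Let $X^n$ be any sequence of such processes. Suppose that $\alpha_n\to0$, $\delta_n/\alpha_n\to0$ and*

$$
\varepsilon_n\,b_{X^n}(\log(1/\alpha_n))\to\tau\in[0,\infty).
$$

*Then the supremum of $\mathrm P(W>0)/\alpha_n$, over all bands and all random variables $W$ that satisfy Condition A with $(\alpha_n,\varepsilon_n,\delta_n)$, converges to $e^\tau$.*

In particular, the nominal noncoverage probability is guaranteed to first order if and only if $\tau=0$. No limit distribution for the supremum is assumed. Vanishing levels arise under multiplicity corrections, and also in the bootstrap version of Lepski's method in [7].

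## 4. The constant in examples

In this section all variances equal one. For $k\ge1$ and $K\ge0$, let $B_k(K)$ be the nonnegative solution $B$ of

$$
B-k\log(1+B/k)=2K.
$$

The function $B_k$ is increasing and concave, with $B_k(0)=0$. Moreover, $B_k(K)\sim2\sqrt{kK}$ if $K/k\to0$, and $B_k(K)\sim2K$ if $K/k\to\infty$.

**Proposition 4.1** (Bounds on the entropy radius).

*(i) We have $b_X(K)\ge\sqrt{2K}$. If every $X_t$ has correlation at least $\rho>0$ with some $X_s$, $s\in T_0\subset T$, then*

$$
b_X(K)\le\rho^{-1}\big(a(X_{T_0})+\sqrt{2K}\big).
$$

*(ii) If the variables $X_t$ span a space of dimension at most $k$, then $b_X(K)^2\le B_k(K)$.*

*(iii) If $X_t=\langle t,\xi\rangle$, where $\xi\sim N(0,I_k)$ and $T$ is the unit sphere of $\mathbb R^k$, then $b_X(K)^2\ge(1-1/k)B_k(K)$.*

Part (i) with $T_0=T$ is (2.2). If $T_0$ has $N$ points, it gives $b_X(K)\le\rho^{-1}(\sqrt{2\log N}+\sqrt{2K})$. A covering at one fixed scale therefore suffices, whereas finer scales can make $a(X)$ arbitrarily large.

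Consider next simultaneous bands for $N$ curves, each estimated with $k$ series terms. Let $H_\alpha(N,k)$ be the supremum of $h_\alpha(Y)$ over all unit-variance processes whose index set is a union of $N$ blocks, with the centered variables in each block spanning at most $k$ dimensions. The dependence between blocks is arbitrary.

**Corollary 4.1** (Unions of low-rank processes). *Uniformly in $k$ and in $\alpha\le1/2$, as $N/\alpha\to\infty$,*

$$
1-\alpha-o(1)\le\frac{H_\alpha(N,k)}{\sqrt{B_k(\log(N/\alpha))}}\le1+o(1).
$$

*The same holds if only centered processes are allowed.*

When $\log(N/\alpha)=o(k)$, the denominator is asymptotic to $(4k\log(N/\alpha))^{1/4}$, while $a(X)$ can be of order $\sqrt k$. For large $N$, the two bounds are also close at conventional fixed levels: their ratio tends to $0.95$ at $\alpha=0.05$.

Known detection boundaries supply further examples. The variable $L_{\beta,\pi}$ is the likelihood ratio for a signal of amplitude $\beta$ whose location is drawn from $\pi$. Let $d_X(\alpha)$ be the supremum of the $\beta$ for which there is a $\pi$ with the following property: every test $\psi=\psi(X)\in[0,1]$ with $\mathrm E[\psi]\le\alpha$ has power $\mathrm E[\psi L_{\beta,\pi}]\le3/4$.

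**Proposition 4.2** (Relation to signal detection). *If $\ell\ge16$, then $|d_X(\alpha)/b_X(\ell)-1|\le C\ell^{-1/2}$.*

**Example** (Sparse scan statistics). Let $\xi\sim N(0,I_p)$ and $k=\lfloor p^{1-\vartheta}\rfloor$ with $1/2<\vartheta<1$. For each $k$-element set $t\subset\{1,\dots,p\}$, put $X_t=k^{-1/2}\sum_{i\in t}\xi_i$. Let

$$
\rho^*(\vartheta)=\begin{cases}\vartheta-1/2,&\vartheta\le3/4,\\(1-\sqrt{1-\vartheta})^2,&\vartheta>3/4.\end{cases}
$$

Suppose that a uniformly chosen set of $k$ coordinates is shifted by $\sqrt{2r\log p}$. The total variation distance from the null law tends to $0$ if $r<\rho^*(\vartheta)$ and to $1$ if $r>\rho^*(\vartheta)$ [18, 12, 15].

The likelihood ratio test is permutation invariant, so its power is the same under every $\pi$. Decreasing $\beta$ cannot make testing easier, by the transformation in the proof of Lemma A.1. Hence $d_X(\alpha)\sim\sqrt{2\rho^*(\vartheta)k\log p}$ for each fixed small $\alpha$. Corollary 2.2 and Proposition 4.2 now give

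$$
\lim_{\alpha\to0}\limsup_{p\to\infty}\left|\frac{\sup_Sh_\alpha(X_S)}{\sqrt{2\rho^*(\vartheta)\,k\log p}}-1\right|=0.
$$

By contrast, $a(X)\sim\sqrt{2\vartheta k\log p}$. The exact anti-concentration constant for scans over families of $k$-sets is thus strictly smaller than the expected supremum, and its formula changes at $\vartheta=3/4$.

## Appendix A. Technical tools

On a finite index set we write $X_t=\langle v_t,\xi\rangle$ with $\xi\sim N(0,I_n)$, and regard $L_{\beta,\pi}$ as a function on $\mathbb R^n$. It is the density, with respect to the law of $\xi$, of $\xi+\beta v_\tau$, where $\tau\sim\pi$ is independent of $\xi$. So $D(\beta,\pi)$ is the divergence $\mathrm{KL}$ of this law. The function $\log L_{\beta,\pi}$ is smooth and convex, with bounded first and second derivatives.

We use the following published facts.

**(F1)** *Gibbs inequality* [4]. If $\psi$ is $\mu$-integrable, then $\int\psi\,d\mu\le\mathrm{KL}(\mu)+\log\mathrm E[e^{\psi(\xi)}]$.

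**(F2)** *Entropy decay for the Ornstein–Uhlenbeck semigroup* [2, Chapter 5]. If $V\sim\mu$ is independent of $\xi$ and $\theta\in[0,1]$, then the law of $\theta V+\sqrt{1-\theta^2}\,\xi$ has divergence at most $\theta^2\,\mathrm{KL}(\mu)$.

**(F3)** *Prékopa's theorem* [23]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**(F4)** *Kwapień's inequality* [20]. If $V$ is a Gaussian vector and $\psi$ is convex with $\mathrm E|\psi(V)|<\infty$, then $\mathrm P(\psi(V)\le\mathrm E[\psi(V)])\ge1/2$.

**(F5)** *Gaussian concentration* [4]. If $\psi$ is $1$-Lipschitz, then $\log\mathrm E[e^{s\psi(\xi)}]\le s\,\mathrm E[\psi(\xi)]+s^2/2$ for all $s$.

**Lemma A.1.** *(i) For $\theta\in[0,1]$, we have $D(\theta\beta,\pi)\le\theta^2D(\beta,\pi)$. Hence $b_X(K)/\sqrt K$ is nonincreasing, and for every $\beta<b_X(K)$ some $\pi$ satisfies $D(\beta,\pi)\le K$.*

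*(ii) If $T=T_1\cup\dots\cup T_N$, then $b_X(K)\le\max_jb_{X_{T_j}}(K+\log N)$.*

*Proof.* The transformation in (F2) maps the law with density $L_{\beta,\pi}$ to the law with density $L_{\theta\beta,\pi}$. This proves (i).

For (ii), write $\pi=\sum_jw_j\pi^j$, where $\pi^j$ is a probability measure on $T_j$ and terms with $w_j=0$ are omitted. Since $L_{\beta,\pi}\ge w_jL_{\beta,\pi^j}$,

$$
D(\beta,\pi)=\sum_jw_j\,\mathrm E[L_{\beta,\pi^j}\log L_{\beta,\pi}]\ge\sum_jw_j\{D(\beta,\pi^j)+\log w_j\}\ge\min_jD(\beta,\pi^j)-\log N.\qquad\square
$$

The next lemma links the supremum to the entropy radius without any loss in the constant.

**Lemma A.2** (Entropy of the tilted supremum). *Let $S$ be finite, let the vectors $v_t$, $t\in S$, be distinct, and let $M=\max_{t\in S}(X_t-u_t)$ with $u_t\in\mathbb R$. For each $\beta>0$ there is a probability measure $\pi$ on $S$ such that*

$$
D(\beta,\pi)\le\frac{\mathrm E[\beta Me^{\beta M}]}{\mathrm E[e^{\beta M}]}-\log\mathrm E[e^{\beta M}].\tag{A.1}
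$$

*Proof.* First let $U$ and $\psi$ be smooth convex functions on $\mathbb R^n$ with bounded first and second derivatives. Let $V$ be independent of $\xi$, with Lebesgue density proportional to $e^{U(x)-|x|^2/2}$. We claim that

$$
\mathrm E[\psi(\xi+\nabla U(V))]\le\mathrm E[\psi(V)].\tag{A.2}
$$

For $s\in[0,1]$, put

$$
V_s=\sqrt{1-s^2}\,\xi+sV+(1-s)\nabla U(V).
$$

For $s<1$,

$$
\frac d{ds}\mathrm E[\psi(V_s)]=-\frac s{\sqrt{1-s^2}}\,\mathrm E\langle\xi,\nabla\psi(V_s)\rangle+\mathrm E\langle V-\nabla U(V),\nabla\psi(V_s)\rangle.
$$

Integration by parts in $\xi$ turns the first term into $-s\,\mathrm E[\Delta\psi(V_s)]$. Since $x-\nabla U(x)$ is minus the gradient of the log-density of $V$, integration by parts in $V$ turns the second term into

$$
\mathrm E\operatorname{tr}\big[\nabla^2\psi(V_s)\{sI+(1-s)\nabla^2U(V)\}\big].
$$

Their sum is $(1-s)\,\mathrm E\operatorname{tr}[\nabla^2\psi(V_s)\nabla^2U(V)]$. This is nonnegative because both matrices are positive semidefinite, and (A.2) follows.

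Now take $U(x)=\beta\max_t(\langle v_t,x\rangle-u_t)$. The functions

$$
U_j(x)=\frac\beta j\log\sum_te^{j(\langle v_t,x\rangle-u_t)}
$$

satisfy the assumptions above and converge uniformly to $U$. Their gradients are uniformly bounded. They converge almost everywhere to $\beta v_{\tau(x)}$, where $\tau(x)$ is the almost everywhere unique maximizer. By dominated convergence, (A.2) holds for this $U$.

Let $\pi$ be the law of $\tau(V)$, and choose $\psi=\log L_{\beta,\pi}$. The left side of (A.2) is then $D(\beta,\pi)$. By (F1) and $\mathrm E[L_{\beta,\pi}]=1$, the right side is at most the divergence of the law of $V$. That divergence is the right side of (A.1). $\square$

**Lemma A.3.** *If $0<\beta<b_X(K)$, there is a finitely supported $\pi$ such that $L=L_{\beta,\pi}$ satisfies $\mathrm E[L\,1\{L\le e^K\}]\ge1/2$.*

*Proof.* By Lemma A.1, some finite set carries a measure with $D(\beta,\cdot)\le K$. Let $\pi$ minimize the continuous function $D(\beta,\cdot)$ over all probability measures on that set. Write $L_t=e^{\beta X_t-\beta^2\sigma_t^2/2}$.

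The partial derivative of $D$ with respect to $\pi_t>0$ is $\mathrm E[L_t\log L]+1$. By minimality it takes the same value at all points of the support. Averaging with respect to $\pi$ shows that $\mathrm E[L_t\log L]=D(\beta,\pi)\le K$ at each such point.

Under the measure with density $L_t$, the vector $\xi$ is Gaussian, and $\log L$ is convex. Thus (F4) gives $\mathrm E[L_t1\{\log L\le K\}]\ge1/2$. Averaging over $t$ completes the proof. $\square$

For the last lemma, let $S$ be finite and let $X_S$ have a nonsingular covariance matrix. Let $p_t$ be the density of $X_t$. For $u\in(-\infty,\infty]^S$, define

$$
M_u=\max_{t\in S}(X_t-u_t),\qquad Q(u)=\mathrm P(M_u>0),
$$

$$
g_t(u)=p_t(u_t)\,\mathrm P(X_s\le u_s\text{ for all }s\ne t\mid X_t=u_t),\qquad g=\sum_tg_t.
$$

We set $g_t(u)=0$ if $u_t=\infty$. An infinite coordinate simply removes the corresponding index.

**Lemma A.4.** *The functions $Q$ and $g_t$ are continuous on $(-\infty,\infty]^S$ and smooth in the finite coordinates. If $u_t<\infty$, then $\partial_tQ=-g_t$, the function*

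$$
\nu_t(z)=g_t(u+z\mathbf 1)
$$

*is positive and log-concave, and $\nu_t'(0)=\partial_tg(u)$. If some coordinate of $u$ is finite, then $M_u$ has density $z\mapsto g(u+z\mathbf 1)$.*

*Proof.* The conditional laws are nonsingular Gaussian laws whose means are continuous in $u_t$, and $0\le g_t(u)\le p_t(u_t)$. This gives continuity.

In the finite coordinates, $1-Q$ is the distribution function of a nonsingular Gaussian vector. It is therefore smooth, with positive partial derivatives $g_t$. Each $g_t$ is the integral, over $(x_s)_{s\ne t}$, of the joint density at $x_t=u_t$ multiplied by $\prod_{s\ne t}1\{x_s\le u_s\}$. It is log-concave in $u$ by (F3).

Equality of mixed partial derivatives gives $\nu_t'(0)=\sum_s\partial_sg_t=\sum_s\partial_tg_s$. The last assertion follows from $\mathrm P(M_u>z)=Q(u+z\mathbf 1)$. $\square$

## Appendix B. Proofs for Section 2

### Proof of Theorem 2.1

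Put $K=\ell+y$, $q=1-1/(2K)$ and $\Lambda=(1+2/y)\,b_X(K)$. In Steps 1 and 2, we assume that $T$ is finite and that the covariance matrix is nonsingular.

*Step 1: from one point to an exponential tail.* Fix $x$. Let $u^0_t=x-\mathrm E[Y_t]$ and $\alpha'=\max\{\bar F(x),\alpha\}$. Then $Q(u^0)=\bar F(x)$ and $g(u^0)=f(x)>0$.

Consider $R(u)=g(u)/Q(u)^q$ on the compact box $\prod_t[u_t^0,\infty]$, with $R=0$ at the corner where all coordinates are infinite. By Lemma A.4, $R$ is continuous away from that corner. It is continuous there too, because $q<1$ and

$$
R(u)\le\sum_{t:\,u_t<\infty}\frac{p_t(u_t)}{\mathrm P(X_t>u_t)^q}.
$$

Let $u$ be a maximizer. Since $R(u)\ge R(u^0)>0$, some coordinate of $u$ is finite. Discard the infinite coordinates, and put

$$
\lambda=q\,\frac{g(u)}{Q(u)},\qquad s=\log\frac{\alpha'}{Q(u)}.
$$

We have $s\ge0$ because $u\ge u^0$. From $R(u)\ge f(x)/(\alpha')^q$ we obtain

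$$
\lambda\ge q\,\frac{f(x)}{\alpha'}\,e^{s/(2K)}.\tag{B.1}
$$

Any coordinate of $u$ may be increased within the box, so $\partial_t\log R(u)\le0$. By Lemma A.4 this reads

$$
\frac{\nu_t'(0)}{g(u)}+q\,\frac{\nu_t(0)}{Q(u)}\le0,\qquad\text{that is,}\qquad(\log\nu_t)'(0)\le-\lambda.
$$

Log-concavity gives $(\log\nu_t)'(z)\le-\lambda$ for all $z\ge0$. Summing over $t$, we conclude that the density $\nu=\sum_t\nu_t$ of $M=M_u$ has the property

$$
z\mapsto e^{\lambda z}\nu(z)\ \text{ is nonincreasing on }[0,\infty).\tag{B.2}
$$

*Step 2: from the tail to the entropy.* Let $\beta=\lambda y/(1+y)$. By (B.2), the probability density on $[0,\infty)$ proportional to $e^{\beta z}\nu(z)$ is an exponential density of rate $\lambda-\beta$ multiplied by a nonincreasing function. Its mean is therefore at most $1/(\lambda-\beta)$. Including the negative values of $M$ can only decrease the tilted mean, so

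$$
\frac{\mathrm E[\beta Me^{\beta M}]}{\mathrm E[e^{\beta M}]}\le\frac\beta{\lambda-\beta}=y.
$$

Also, $\mathrm E[e^{\beta M}]\ge Q(u)\ge e^{-\ell-s}$. Lemma A.2 provides a measure $\pi$ with $D(\beta,\pi)\le K+s$. By Lemma A.1,

$$
D(e^{-s/(2K)}\beta,\pi)\le e^{-s/K}(K+s)\le K.
$$

Together with (B.1), this gives

$$
b_X(K)\ge e^{-s/(2K)}\beta\ge\frac{qy}{1+y}\cdot\frac{f(x)}{\alpha'}.
$$

Since $K\ge y\ge2$,

$$
\frac{1+y}{qy}\le\frac{2y+2}{2y-1}\le1+\frac2y.
$$

This proves (2.3) in the finite nonsingular case.

*Step 3: the general case.* By separability, there are increasing finite sets $T_n$ with $\max_{t\in T_n}Y_t\to\sup_{t\in T}Y_t$ almost surely. For $t\in T_n$, put $Y_t^n=Y_t+\delta_n\zeta_t$. Here the $\zeta_t$ are independent standard normal variables, independent of $Y$, and $\delta_n=n^{-2}|T_n|^{-1}$. The covariance of $Y^n$ is nonsingular, and $\max_tY^n_t\to\sup_tY_t$ almost surely.

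The conditional expectation, given $X$, of the mixture $L_{\beta,\pi}$ built from $Y^n$ is the mixture built from $Y$. By Jensen's inequality, the perturbation cannot decrease $D(\beta,\pi)$, so it cannot increase the entropy radius. The survival function $\bar F_n$ of $\max_tY^n_t$ therefore satisfies

$$
\bar F_n(x)-\bar F_n(x')\le\Lambda\int_x^{x'}\max\{\bar F_n(z),\alpha\}\,dz,\qquad x<x'.
$$

In particular, all $\bar F_n$ are $\Lambda$-Lipschitz. They converge to the monotone function $\bar F$ at its continuity points. Hence $\bar F$ is $\Lambda$-Lipschitz, convergence holds everywhere, and the display holds for $\bar F$. This proves (2.3). Integrating the derivative of $\log\max\{\bar F,\alpha\}$ gives the bound on $h_\alpha(Y)$. $\square$

### Proof of Corollary 2.1

Apply Theorem 2.1 to the process $(\pm Y_t)$ indexed by $T\times\{-1,1\}$. Since $X$ and $-X$ have the same law, Lemma A.1(ii) bounds its entropy radius at $K$ by $b_X(K+\log2)$. $\square$

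We isolate the construction for Theorem 2.2(i), since it is used again in Section 4.

**Lemma B.1.** *Let $\beta,K>0$ and $y>4$. Suppose that $L=L_{\beta,\pi}$ satisfies $\mathrm E[L\,1\{L\le e^K\}]\ge1/4$. Then (2.4) holds for some finite $S$ and some means, with $\alpha=e^{-K-y}$ and $\lambda=(1-4/y)\beta$.*

*Proof.* Put $\theta=1-4/y$, and note that $\ell=K+y$.

*Step 1: random means.* For $t$ in the support of $\pi$, let $G_t$ be independent variables, independent of $X$, with $\mathrm P(G_t\le w)=\exp(-e^{-w})$. Put

$$
m_t=\beta^{-1}(G_t+\log\pi_t)-\beta\sigma_t^2/2,\qquad Z'=\max_t(X_t+m_t).
$$

Then $\mathrm P(\beta Z'\le w\mid X)=\exp(-e^{-w}L)$. We have $1-e^{-z}\le z$ for $z\ge0$, and $1-e^{-z}\ge z/2$ for $z\in[0,1]$. Hence

$$
\tfrac18e^{-w}\le\mathrm P(\beta Z'>w)\le e^{-w},\qquad w\ge K.
$$

By integration, the same bounds hold for $\Psi(w)=\mathrm E[(\beta Z'-w)_+]$.

We claim that for some $w$,

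$$
\mathrm P(\beta Z'>w)-\theta\Psi(w)>\alpha.\tag{B.3}
$$

Otherwise $-(e^{\theta w}\Psi(w))'\le\alpha e^{\theta w}$ for all $w$. Integrating over $[K,\ell]$ gives

$$
\tfrac18e^{-(1-\theta)K}\le e^{\theta K}\Psi(K)\le e^{-(1-\theta)\ell}\Big(1+\frac{1-e^{-\theta y}}\theta\Big)\le6\,e^{-(1-\theta)\ell}.
$$

The last step uses $(1-e^{-z})(z+4)/z\le5$ with $z=\theta y=y-4$. Since $(1-\theta)(\ell-K)=4$, we obtain $e^4\le48$, which is false. This proves (B.3).

By Fubini's theorem, there is a realization of the means for which $u_t^0=w/\beta-m_t$ satisfies $J(u^0)>\alpha$, where

$$
J(u)=\mathrm P(M_u>0)-\lambda\,\mathrm E[(M_u)_+]=Q(u)-\lambda\int_0^\infty Q(u+z\mathbf 1)\,dz.
$$

*Step 2: lowering the means.* Suppose first that the covariance on the support of $\pi$ is nonsingular. The function $J$ is continuous on $\prod_t[u_t^0,\infty]$. Let $u$ be a maximizer. Then $Q(u)\ge J(u)\ge J(u^0)>\alpha$.

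For each finite coordinate, $\partial_tJ(u)\le0$, which means

$$
\nu_t(0)\ge\lambda\int_0^\infty\nu_t(z)\,dz.
$$

A positive integrable log-concave function has a nondecreasing hazard rate. So $\nu_t(z)\ge\lambda\int_z^\infty\nu_t$ for all $z\ge0$. Summing over $t$ shows that $e^{\lambda z}Q(u+z\mathbf 1)$ is nonincreasing on $[0,\infty)$. Thus $Z=M_u$ satisfies (2.4).

In the singular case, replace $X_t$ by $X_t+\delta\zeta_t$ with independent standard normal $\zeta_t$, keeping $u^0$ and $\lambda$ fixed. As $\delta\to0$, the perturbed value of $J(u^0)$ converges to the original one. Along a subsequence, the maximizers converge to a point $u$ of the compact box. Each $X_t$ has a continuous law, so the corresponding survival functions converge pointwise to $Q(u+z\mathbf 1)$. The monotonicity and the inequality $Q(u)\ge J(u^0)>\alpha$ pass to the limit. $\square$

### Proof of Theorem 2.2

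For (i), apply Lemmas A.3 and B.1 with $K=\ell-y$ and $\beta=\lambda/(1-4/y)$.

For (ii), we may assume that $\ell$ exceeds a large absolute constant, since otherwise the assertion is trivial for large $C$. Put

$$
K=\ell-2\sqrt\ell,\qquad\omega=1-\ell^{-1/2},\qquad\eta=1-\omega^2\ge\ell^{-1/2}.
$$

A point mass has $D(\beta,\pi)=\beta^2/2$, so $b_X(K)\ge\sqrt{2K}$. Fix $\beta\in[\sqrt K,b_X(K))$, take $\pi$ from Lemma A.3, and set

$$
z=\omega(\beta-1)-1\ge1,\qquad\Xi=\frac1{\bar\Phi(z)}\sum_s\pi_s1\{X_s>z\},\qquad R=\frac{200\,e^K}{\sqrt\eta}.
$$

Steps 1 and 2 transfer the conclusion of Lemma A.3 from $L_{\beta,\pi}$ to $\Xi$. Step 3 constructs the subset.

*Step 1: a convex set of typical points.* Let $A=\{x\in\mathbb R^n:L_{\omega z,\pi}(x)\le20e^K\}$. This set is convex, and $\mathrm P(\xi\notin A)\le e^{-K}/20$ by Markov's inequality. By the choice of $\pi$,

$$
\sum_t\pi_t\,\mathrm P(\xi+\beta v_t\in A)=\mathrm E[L_{\beta,\pi}1\{\xi\in A\}]\ge\tfrac12-e^K\,\mathrm P(\xi\notin A)\ge0.45.
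$$

Let $\chi_t(w)=\mathrm P(\xi\in A\mid X_t=w)$. This function is log-concave by (F3). Its standard normal average is at least $0.95$, so $\chi_t\ge1/2$ at some nonpositive point. For $0\le w\le w'$, log-concavity then gives

$$
\chi_t(w)\ge\min\{1/2,\chi_t(w')\}\ge\chi_t(w')/2.
$$

The probability $\mathrm P(\xi+\beta v_t\in A)$ is the average of $\chi_t$ under $N(\beta,1)$. For $0\le w\le\beta-1$, it is therefore at most $\bar\Phi(1)+2\chi_t(w)$. Since $\bar\Phi(1)<0.2$,

$$
\sum_t\pi_t\chi_t(w)\ge\tfrac18,\qquad0\le w\le\beta-1.\tag{B.4}
$$

*Step 2: smoothing the indicators.* If $V\sim N(\mu,\sigma^2)$, exponential tilting gives

$$
\mathrm P(V>z)=e^{z\mu+z^2\sigma^2/2-z^2}\,\mathrm E[e^{-z(V'-z)}1\{V'>z\}],\qquad V'\sim N(\mu+z\sigma^2,\sigma^2).
$$

The last expectation is at most $\min\{1,(\sqrt{2\pi}\,\sigma z)^{-1}\}$. Using $\bar\Phi(z)\ge\phi(z)/(2z)$ for $z\ge1$, we get

$$
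\frac{\mathrm P(V>z)}{\bar\Phi(z)}\le2\min\{\sqrt{2\pi}\,z,\ 1/\sigma\}\,e^{z\mu+z^2\sigma^2/2-z^2/2}.\tag{B.5}
$$

This also holds for $\sigma=0$, with $1/\sigma=\infty$.

Fix $t$ and $w\in(z,z+1]$. Conditionally on $X_t=w$, the vector $\xi$ has the law of

$$
\omega x+\sqrt\eta\,\zeta',\qquad x=\zeta+(w/\omega)v_t,
$$

where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors in $v_t^\perp$. Given $\zeta$, the variable $X_s$ is normal with mean $\omega\langle v_s,x\rangle$ and variance $\eta(1-r^2)$, where $r=\langle v_s,v_t\rangle$. For this variable, the right side of (B.5) equals

$$
2\min\Big\{\sqrt{2\pi}\,z,\ \frac1{\sqrt{\eta(1-r^2)}}\Big\}\,e^{-z^2\eta r^2/2}\cdot e^{\omega z\langle v_s,x\rangle-\omega^2z^2/2}.
$$

If $r^2\le1/2$, the factor before the dot is at most $2\sqrt{2/\eta}$. If $r^2>1/2$, it is at most $2\sqrt{2\pi}\,ze^{-z^2\eta/4}\le4\sqrt{\pi/(e\eta)}$. In both cases it is at most $5/\sqrt\eta$. Summing over $s$ gives

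$$
\mathrm E[\Xi\mid X_t=w,\zeta]\le5\eta^{-1/2}L_{\omega z,\pi}(x).
$$

The right side is at most $R/2$ on the event $\{x\in A\}$, which has probability $\chi_t(w/\omega)$. By Markov's inequality,

$$
\mathrm P(\Xi\le R\mid X_t=w)\ge\tfrac12\chi_t(w/\omega).
$$

We have $w/\omega\le\beta-1$ and $\mathrm P(X_t\le z+1\mid X_t>z)\ge1/2$. Hence (B.4) yields

$$
\mathrm E[\Xi\,1\{\Xi\le R\}]=\sum_t\pi_t\,\mathrm P(\Xi\le R\mid X_t>z)\ge\tfrac1{32}.\tag{B.6}
$$

*Step 3: a random subset.* Form $S$, independently of $X$, by including each $t$ independently with probability $1-\exp\{-\pi_t/(R\bar\Phi(z))\}$. Let $Z_S$ be either $\max_{t\in S}X_t$ or $\max_{t\in S}|X_t|$, with $Z_\emptyset=-\infty$. Averaging over $S$ and using (B.6),

$$
\mathrm P(Z_S>z)\ge\mathrm E[1-e^{-\Xi/R}]\ge\frac1{64R}.
$$

Put $y=\ell-\log R$. Since $\log R\le K+\log200+\frac14\log\ell$, we have $y\ge\sqrt\ell$ for large $\ell$. With $\varepsilon=y/z$, the union bound gives

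$$
\mathrm P(Z_S>z+\varepsilon)\le\frac{2\bar\Phi(z+\varepsilon)}{R\bar\Phi(z)}\le\frac{2e^{-z\varepsilon}}R=2\alpha.
$$

Let $h$ be the supremum over finite subsets that appears in the assertion. For each realization of $S$, (2.1) implies

$$
\mathrm P(Z_S>z\mid S)\le e^{h\varepsilon}\{\mathrm P(Z_S>z+\varepsilon\mid S)+\alpha\}.
$$

Averaging and using $1/R=\alpha e^y$ gives $e^y/64\le3e^{h\varepsilon}$. Therefore

$$
h\ge z\Big(1-\frac{\log192}y\Big)\ge(1-C\ell^{-1/2})\,\beta.
$$

The last inequality uses $z\ge\omega\beta-2$ and $\beta\ge\sqrt K\ge\sqrt{\ell/2}$. To finish, let $\beta\uparrow b_X(K)$ and note that $b_X(K)\ge\sqrt{K/\ell}\,b_X(\ell)$. $\square$

### Proof of Corollary 2.2

Take $y=2\sqrt\ell$. By Theorem 2.1 and Lemma A.1,

$$
\frac{H_\alpha(X)}{b_X(\ell)}\le(1+\ell^{-1/2})(1+2\ell^{-1/2})^{1/2}\le1+3\ell^{-1/2}.
$$

The lower bound is trivial for $\ell\le9$. For $\ell>9$, note that (2.4) implies $h_\alpha\ge\lambda$. Theorem 2.2(i) and Lemma A.1 then give

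$$
\frac{H_\alpha(X)}{b_X(\ell)}\ge(1-2\ell^{-1/2})^{3/2}\ge1-3\ell^{-1/2}.
$$

The assertions for unit variances follow in the same way from Theorem 2.1, Corollary 2.1 and Theorem 2.2(ii). $\square$

## Appendix C. Proofs for Sections 3 and 4

### Proof of Theorem 3.1

The variable $Z_B$ is the supremum of a Gaussian process whose centered part is a subfamily of $(\pm X_t)$. By Theorem 2.1 and Lemma A.1(ii),

$$
\mathrm P(Z_B>-\varepsilon)\le\alpha e^{\Lambda\varepsilon},\qquad\mathrm P(Z_B>\varepsilon)\ge\alpha(1-\Lambda\varepsilon).
$$

Part (i) now follows from Condition A.

For (ii), write $\ell_n=\log(1/\alpha_n)$ and $b_n=b_{X^n}(\ell_n)$. With $y=2\sqrt{\ell_n}$, Lemma A.1 gives $\Lambda\le(1+o(1))b_n$. The upper limit is therefore at most $e^\tau$.

For the converse, apply Theorem 2.2(i) at the level $e^{\tau+1}\alpha_n$, with the same $y$. We obtain a variable $Z=\max_{t\in S}(X^n_t+m_t)$ that satisfies (2.4) at this level, with $\lambda_n=(1-o(1))b_n$. Choose $c>0$ with $\mathrm P(Z>c)=\alpha_n$. Take $\overline c_t=c-m_t$ for $t\in S$, and let all other endpoints be infinite. Then $Z_B=Z-c$, and $W=Z_B+\varepsilon_n$ satisfies Condition A.

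If $c\ge\varepsilon_n$, then (2.4) gives $\mathrm P(W>0)\ge\alpha_ne^{\lambda_n\varepsilon_n}$. If $c<\varepsilon_n$, then $\mathrm P(W>0)\ge\mathrm P(Z>0)>e^{\tau+1}\alpha_n$. Since $\lambda_n\varepsilon_n\to\tau$, the lower limit is at least $e^\tau$. $\square$

### Proof of Proposition 4.1

(i) The lower bound comes from a point mass. For the upper bound, suppose that $D(\beta,\pi)\le K$. For each $t$ in the support of $\pi$, choose $s(t)\in T_0$ with $\mathrm E[X_tX_{s(t)}]\ge\rho$. Put $\psi=\max_tX_{s(t)}$. Then $\mathrm E[L_{\beta,\pi}\psi]\ge\beta\rho$. By (F1) and (F5), for every $w>0$,

$$
w\beta\rho\le K+w\,a(X_{T_0})+w^2/2.
$$

Taking $w=\sqrt{2K}$ proves the claim.

(ii) We may take $\xi\in\mathbb R^k$. Then $\mathrm E[L_{\beta,\pi}|\xi|^2]=k+\beta^2$. Apply (F1) with $\psi(x)=w|x|^2/2$ and $w=\beta^2/(k+\beta^2)$. This gives

$$
2D(\beta,\pi)\ge\beta^2-k\log(1+\beta^2/k).
$$

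(iii) Put $B=B_k(K)$, and let $V\sim N(0,(B/k)I_k)$ be independent of $\xi$. The law of $\xi+V$ has divergence $K$. Put $\beta=\mathrm E|V|$. Since $\operatorname{Var}|\xi|\le1$, we have $\beta^2\ge(1-1/k)B$.

Let $\pi$ be the uniform measure on the sphere, and define $L_{\beta,\pi}$ and $D(\beta,\pi)$ by integration. The function $v\mapsto\mathrm E[\log L_{\beta,\pi}(\xi+v)]$ is convex and invariant under orthogonal maps. It thus has the form $\psi(|v|)$ with $\psi$ convex. By Jensen's inequality and (F1),

$$
D(\beta,\pi)=\psi(\beta)\le\mathrm E[\psi(|V|)]=\mathrm E[\log L_{\beta,\pi}(\xi+V)]\le K.
$$

By (F2), $D(\theta\beta,\pi)<K$ for each $\theta<1$. Approximate $\pi$ weakly by finitely supported measures on the sphere. By dominated convergence, the strict inequality holds for one of them. Hence $b_X(K)\ge\beta$. $\square$

### Proof of Corollary 4.1

Put $K=\log(N/\alpha)$. Theorem 2.1, Lemma A.1(ii) and Proposition 4.1(ii) give

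$$
H_\alpha(N,k)\le(1+2/y)\sqrt{B_k(K+y)}.
$$

Take $y=\sqrt K$. By concavity, $B_k(K+y)\le(1+y/K)B_k(K)$, and the upper bound follows.

For the lower bound, consider the process of Proposition 4.1(iii). Parts (i) and (iii) of that proposition give

$$
\frac{b_X(K')^2}{B_k(K')}\ge\max\Big\{\frac{2K'}{B_k(K')},\ 1-\frac1k\Big\}.
$$

The right side tends to $1$ as $K'\to\infty$, uniformly in $k$.

Apply Theorem 2.2(ii) at the level $2\alpha/N$, and use concavity of $B_k$ again. We obtain a finite centered subprocess and a point $x$ at which its maximum has tail probability $q\ge2\alpha/N$ and hazard rate $h\ge(1-o(1))\sqrt{B_k(K)}$.

Let $n$ be the smallest integer with $1-(1-q)^n>\alpha$. Then $n\le N$, because $1-e^{-2\alpha}>\alpha$ for $0<\alpha\le1/2$. The maximum over $n$ independent copies of the subprocess has tail probability greater than $\alpha$ at $x$. Its hazard rate there is

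$$
\frac{nq(1-q)^{n-1}}{1-(1-q)^n}\,h\ge(1-q)^{n-1}h\ge(1-\alpha)h.\qquad\square
$$

### Proof of Proposition 4.2

Let $K=\ell-\log4$ and $0<\beta<b_X(K)$, and take $\pi$ from Lemma A.3. Every test of level $\alpha$ has power at most $1/2+e^K\alpha=3/4$. Hence $d_X(\alpha)\ge b_X(\ell-\log4)$.

Conversely, suppose that $\beta>0$ and $\pi$ have the property in the definition of $d_X(\alpha)$. By Markov's inequality, the test $1\{L_{\beta,\pi}>e^\ell\}$ has level $\alpha$. Therefore

$$
\mathrm E[L_{\beta,\pi}1\{L_{\beta,\pi}\le e^\ell\}]\ge1/4.
$$

For $y>4$, Lemma B.1 and Theorem 2.1 give

$$
(1-4/y)\beta\le H_{\alpha e^{-y}}(X)\le(1+2/y)\,b_X(\ell+2y).
$$

Take $y=2\sqrt\ell$, and apply Lemma A.1(i) to both bounds. $\square$
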